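# On-Policy Singular Learning Theory and the Law of Stagewise Development

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory has been extended to reinforcement learning for data collected by a prescribed sequence of policies that stays away from the optimum. We develop the theory for a learner that draws each policy from its own current posterior. The data are then dependent and the importance weights unbounded. We prove that Watanabe's free energy formula nevertheless holds for every analytic model with finitely many trajectories and a nonnegative cost, with a self-similar jump process in place of the Gaussian limit. The local version of the formula, from which predictions of stagewise learning have been derived, fails, and we give sharp bounds in its place. We then derive a law of on-policy stagewise development in the limit of small regret gaps. When phases generate different trajectories, the learner enters every phase simpler than the optimum, in order of learning coefficient, and the delays they cause add up. Two problems with the same regret function can pass through different stages.

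## 1 Introduction

Does the geometry of the regret still govern a learner that chooses its own data? An agent sees only the consequences of the policies it tries, so a theory of its inductive biases has to account for this feedback.

Elliott, Urdshals, Quarel, Farrugia-Roberts and Murfet (2026) proposed a tractable model of deep reinforcement learning (RL): a Gibbs posterior over policies, built from an importance-weighted estimate of the regret. They proved a free energy formula for it, and used the formula to predict a progression from simple policies with high regret to complex policies with low regret.

They identify the learner itself as the natural source of the behavior policies. Their proof, however, takes the trajectories to be independent and the behavior policies to converge to a *suboptimal* parameter. Both hypotheses fail for an agent that learns from its experience and succeeds.

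We keep their posterior and let it choose the behavior policies. Our contributions are as follows.

1. In Section 4 we prove **the on-policy free energy formula**. The learning coefficient $\lambda$ determines the free energy, the posterior selects the simplest optimal parameters, and expected cumulative regret is of order $\log n$.
2. Also in Section 4 we prove **sharp bounds on local free energies**. A region with learning coefficient $\lambda(U)$ can behave as if its coefficient were $\lambda(U)\frac{1+\lambda}{1+\lambda(U)}$, and never as if it were smaller.
3. In Section 5 we prove **a limit theorem for stagewise development**. It confirms the predicted transition times when the suboptimal phases share their trajectories. When they do not, it gives a different staircase, on which complexity always rises but regret need not fall.
4. In Section 6 we construct **problems with identical regret functions and different learning dynamics**.

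The regret landscape thus determines the class of optimal parameters on which the learner settles. The route also depends on which mistakes each phase can reveal. All proofs are in Appendix A.

## 2 Background

### 2.1 Singular Learning Theory

Let $W\subset\mathbb R^d$ be compact, equal to the closure of its interior, and defined by finitely many analytic inequalities. Let $\varphi$ be a prior on $W$ with a smooth positive density. We use the following consequence of resolution of singularities (Watanabe, 2009, Chapters 4 and 7; Lin, 2017).

**Fact.** Let $f$ be analytic near $W$ and positive almost everywhere on $W$, with $\min_W f=0$. There are $c_f>0$, $\lambda>0$ and an integer $m\ge1$ such that, as $y\to0$ and $n\to\infty$,
$$
\varphi(f\le y)\sim c_f\,y^\lambda\Big(\log\frac1y\Big)^{m-1},
\qquad
\int e^{-nf}d\varphi\sim c_f\,\Gamma(1+\lambda)\,\frac{(\log n)^{m-1}}{n^{\lambda}} .
\tag{1}
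$$
For compact semianalytic $U\subset W$, the limit
$$
\lambda(U)=\lim_{y\to0}\frac{\log\varphi(U\cap\{f\le y\})}{\log y}\in[\lambda,\infty]
$$
exists.

The numbers $\lambda$ and $m$ are the *learning coefficient* and its *multiplicity*. For a small neighborhood $U$ of a zero of $f$, the number $\lambda(U)$ is the *local learning coefficient* of Lau et al. (2025).

### 2.2 Reinforcement Learning Preliminaries

Let $\mathcal T$ be the finite set of trajectories of an episodic decision problem. The policy with parameter $w$ induces a distribution $q_w$ on $\mathcal T$. Each trajectory has a cost $g(\tau)$, and the *regret* is
$$
G(w)=\sum_\tau g(\tau)q_w(\tau).
$$

**Assumption 1.** The cost $g$ is nonnegative and not identically zero. Each function $w\mapsto q_w(\tau)$ is analytic near $W$ and positive almost everywhere on $W$. Finally, $\min_W G=0$.

Elliott et al. also require $g\ge0$. They take $g(\tau)=V^*(s_0)-r(\tau)$, the shortfall from the optimal return, which is nonnegative for deterministic transitions. In a fully observed problem with stochastic transitions, one can instead sum the gaps $V^*-Q^*$ along $\tau$. This cost is nonnegative, and its mean is the regret by the performance difference lemma (Kakade and Langford, 2002).

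We call the elements of $B=\{\tau:g(\tau)>0\}$ *mistakes*. From now on $\lambda$, $m$ and $\lambda(U)$ refer to $G$, and we write
$$
V_U(y)=\varphi(U\cap\{G\le y\}),\qquad V=V_W .
$$

## 3 On-Policy Bayesian Reinforcement Learning

### 3.1 The Learner

Given parameters $w_i$ and trajectories $\tau_i\sim q_{w_i}$, Elliott et al. define
$$
G_n(w)=\frac1n\sum_{i=1}^n\frac{q_w(\tau_i)}{q_{w_i}(\tau_i)}\,g(\tau_i),
\qquad
Z_n(U)=\int_Ue^{-nG_n}\,d\varphi .
$$
Write $Z_n=Z_n(W)$. The *generalized posterior* is $\mu_n(U)=Z_n(U)/Z_n$. The *free energy* is $F_n(U)=-\log Z_n(U)$, and $F_n=F_n(W)$. A constant inverse temperature can be absorbed into $g$.

**Definition.** The *on-policy learner* starts from $\mu_0=\varphi$. In episode $n$ it draws $w_n\sim\mu_{n-1}$, observes $\tau_n\sim q_{w_n}$, and forms $\mu_n$.

The data enter through the accumulated weights
$$
S_n(\tau)=\sum_{i\le n}\frac{\mathbf 1\{\tau_i=\tau\}}{q_{w_i}(\tau)},
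\qquad\text{since}\qquad
nG_n(w)=\sum_\tau S_n(\tau)g(\tau)q_w(\tau).
\tag{2}
$$

### 3.2 Relationship to the Off-Policy Theory

Each increment of $S_n(\tau)$ has conditional mean one. If the behavior policies keep every $q_{w_i}(\tau)$ bounded below, then $S_n(\tau)=n+O_P(\sqrt n)$, and Watanabe's methods apply.

A successful learner behaves differently. It makes about $\log n$ mistakes in $n$ episodes, and one mistake can carry a weight of order $n$. Some mistakes cease to occur altogether. So $G_n$ is unbiased but need not converge to $G$. Example 1 shows that unbiasedness alone does not give the free energy formula.

Our proofs use feedback in place of a law of large numbers. A region of high regret that holds posterior mass gets sampled, and sampling it produces the mistakes that remove its mass. Lemma A.2 makes this quantitative.

## 4 The Free Energy Formula

**Theorem 1.** Under Assumption 1, the on-policy learner has the following properties.

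1. *Free energy.* The sequence
$$
F_n-\lambda\log n+(m-1)\log\log n
$$
is bounded in $L^1$ and converges in distribution.
2. *Selection.* If $V_U(y)/V(y)\to0$ as $y\to0$, and in particular if $\lambda(U)>\lambda$, then $\mu_n(U)\to0$ in probability.
3. *Posterior mean of the total loss.* $\int nG_n\,d\mu_n\to\lambda$ in probability.
4. *Regret.* The sequence $nG(w_n)$ converges in distribution to a positive finite random variable. With a constant $C_g$ depending only on $g$,
$$
(\lambda-o(1))\log n\le\mathbb E\sum_{i\le n}G(w_i)\le C_g(1+\lambda)\log n+O(1).
$$

The limit distributions are described by a self-similar Markov jump process, which we identify in Proposition A.5. The $L^1$ estimate has a version that needs neither analyticity nor an attained optimum (Proposition A.4).

Off-policy, a neighborhood $U$ of an optimal parameter also satisfies $F_n(U)\sim\lambda(U)\log n$. On-policy, a region that is rarely sampled may be tested less thoroughly than the dominant one, and so keep more mass. Put
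$$
a(U)=\frac{1+\lambda}{1+\lambda(U)},
\qquad
\tilde\lambda(U)=1+\lambda-a(U).
$$
When $\lambda(U)$ is finite, $\tilde\lambda(U)=a(U)\lambda(U)$. In that case we call $U$ *hidden* if there are $C,\kappa>0$ such that every mistake $\tau$ is at least one of the following:

- *private to $U$*, meaning $q_w(\tau)\le C\,G(w)^{1+\kappa}$ for all $w\notin U$;
- *rare in $U$*, meaning $q_w(\tau)\le C\,G(w)^{1/a(U)}$ for all $w\in U$.

**Theorem 2.** Under Assumption 1, let $U\subset W$ be compact and semianalytic with $\varphi(U)>0$. Almost surely,
$$
\tilde\lambda(U)\le\liminf_{n\to\infty}\frac{F_n(U)}{\log n}\le\limsup_{n\to\infty}\frac{F_n(U)}{\log n}\le\lambda(U).
$$
If $U$ is hidden, then almost surely $F_n(U)/\log n\to\tilde\lambda(U)$, and the learner spends $n^{a(U)+o(1)}$ of its first $n$ episodes in $U$.

The posterior mass of a hidden region is therefore
$$
\mu_n(U)=n^{-\frac{\lambda(U)-\lambda}{1+\lambda(U)}+o(1)} ,
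$$
whereas off-policy it is $n^{-(\lambda(U)-\lambda)+o(1)}$. However complex a hidden optimum is, the learner returns to it infinitely often. Example 2 attains both bounds of the theorem with a single regret function.

## 5 Stagewise Development

### 5.1 Phases

Elliott et al. compare two local minima whose regrets differ by $\delta G$ and whose learning coefficients differ by $\delta\lambda$. They predict a transition at the solution of
$$
n^*/\log n^*=\delta\lambda/\delta G .
\tag{3}
$$
As they note, this neglects an error term at a finite value of $n$. To obtain a theorem, we let the regret gaps tend to zero, which sends the transitions to infinity.

Fix $h:\mathcal T\to[0,\infty)$ and run the learner with cost $g+\varepsilon h$. The symbol $G$ continues to denote the mean of $g$ alone.

**Assumption 2.** The set $\{G=0\}$ is a disjoint union of nonempty compact sets $P_1,\dots,P_K$, called *phases*. For $w\in P_j$, the product $h(\tau)q_w(\tau)=:h_j(\tau)$ does not depend on $w$. The numbers $\Delta_j=\sum_\tau h_j(\tau)$ are positive for $j<K$, and $\Delta_K=0$.

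Phase $j$ has regret $\varepsilon\Delta_j$, so phase $K$ is the optimal one. Choose disjoint compact semianalytic neighborhoods $U_j$ of the phases in $W$, and put $\lambda_j=\lambda(U_j)$. Let $\mathcal C_j=\{\tau:h_j(\tau)>0\}$ be the set of costly trajectories of phase $j$, and define
$$
M_{ji}=\sum_{\tau\in\mathcal C_i}h_j(\tau).
$$
This is the part of the regret of phase $j$ that can be observed by playing phase $i$. It satisfies $0\le M_{ji}\le M_{jj}=\Delta_j$.

We call the phases *separated* if there are $C,\kappa>0$ such that
$$
q_w(\tau)\le C\,G(w)^{1+\kappa}\qquad\text{for all } i,j,\ \ w\in U_i,\ \ \tau\in\mathcal C_j\setminus\mathcal C_i .
$$
This holds, for example, if reproducing such a trajectory from phase $i$ takes two deviations, each of probability $O(G)$.

### 5.2 The Limit Theorem

Put $L=\log(1/\varepsilon)$ and measure time in units of $L/\varepsilon$ episodes. The time spent in phase $j$ is
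$$
\theta^\varepsilon_j(t)=\int_0^t\mathbf 1\{w_{\lceil uL/\varepsilon\rceil}\in U_j\}\,du .
$$
These paths are 1-Lipschitz, so their laws are tight for locally uniform convergence.

**Theorem 3.** Under Assumptions 1 and 2, let $\theta$ be any subsequential limit in distribution of $\theta^\varepsilon$ as $\varepsilon\to0$.

1. Almost surely, for all $t$,
$$
\sum_j\theta_j(t)=t,
\qquad
\theta_j(t)\le\frac{(\lambda_K-\lambda_j)_+}{\Delta_j}\quad(j<K).
$$
For fixed $t,\eta>0$, all but $o_P(L/\varepsilon)$ of the first $tL/\varepsilon$ episodes use a parameter that lies in some $U_j$ and has regret within $\eta\varepsilon$ of $\varepsilon\Delta_j$.

2. Suppose the phases are separated, and put
$$
f_j(t)=\lambda_j+\sum_iM_{ji}\theta_i(t),\qquad f(t)=\min_jf_j(t).
$$
Almost surely, $\theta_j$ grows only when $f_j$ is minimal:
$$
\int_0^\infty(f_j-f)\,d\theta_j=0\qquad\text{for every } j.
\tag{4}
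$$
Jointly with $\theta^\varepsilon$, the scaled free energy $F_{\lfloor tL/\varepsilon\rfloor}/L$ converges to $f(t)$ for each $t>0$.

The off-policy formula assigns phase $j$ the scaled free energy $\lambda_j+\Delta_jt$. On-policy, a phase is charged only for the regret that the learner has been in a position to observe. The two extreme cases of (4) can be solved explicitly.

**Corollary 4.** Suppose the phases are separated and the $\lambda_j$ are distinct. In each case below, $\theta^\varepsilon$ converges in probability to a deterministic limit.

1. *Shared trajectories.* Suppose $\mathcal C_1=\dots=\mathcal C_{K-1}$. At time $t$ the learner occupies the phase minimizing $\lambda_j+\Delta_jt$. It reaches the optimal phase at time
$$
\max_{j<K}\frac{(\lambda_K-\lambda_j)_+}{\Delta_j}.
$$
2. *Disjoint trajectories.* Suppose the $\mathcal C_j$ are pairwise disjoint. Every phase $k$ with $\lambda_k\le\lambda_K$ is entered, at time
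$$
t_k=\sum_{j<K}\frac{(\lambda_k-\lambda_j)_+}{\Delta_j}.
$$
Before $t_K$, the learner divides its episodes among all phases entered so far, in proportion to $1/\Delta_j$. After $t_K$ it occupies the optimal phase alone.

The first case proves (3) to leading order on-policy, and covers any separated problem with two phases. The second case departs from that prediction in three ways.

- **Complexity alone sets the order.** A phase is entered even if another phase is both simpler and better.
- **Delays add.** The time to reach the optimum is a sum over simpler phases, in place of a maximum.
- **The staircases need not oppose.** The mean learning coefficient of the occupied phases rises at every transition. Their mean regret before $t_K$ is the harmonic mean of the active values $\varepsilon\Delta_j$, which can also rise.

## 6 Examples

All three examples use one family of models. Fix integers $1\le d_1,\dots,d_K\le d$. Give $W=[1,K]\times[-1,1]^{d-1}$ the uniform prior, write $w=(v_1,\dots,v_d)$, and set
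$$
b_j=(v_1-j)^2+v_2^2+\dots+v_{d_j}^2,
\qquad
p_j=\frac{\prod_{i\ne j}b_i}{\sum_k\prod_{i\ne k}b_i}.
$$
The denominator is positive, because at most one $b_i$ vanishes at any point.

In the *corridor problem* of horizon $H\ge2$, the agent takes $H$ independent actions with probabilities $p_1,\dots,p_K$. A trajectory is a mistake unless all its actions agree. The zeros of $G$ are the sets $P_j=\{b_j=0\}$. Near $P_j$ we have $G\asymp1-p_j\asymp b_j$, so $\lambda_j=d_j/2$. When $K=2$ we write $p=p_2$ and $U=\{p\ge1/2\}$.

**Example 1 (feedback is needed).** Take $K=2$, $H=3$ and $(d_1,d_2)=(3,4)$, so $\lambda=3/2$. Prescribe behavior parameters converging to the simplest optimum $P_1$, with $p(w_i)=1/(i+1)$. Their regret is of order $1/i$, like that of the on-policy learner.

Mistakes that use action 2 twice have summable probabilities, so they occur finitely often. By (2) and Markov's inequality,
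$$
nG_n\le O_P(n)\,p(1-p)^2+O_P(1).
$$
This is $O_P(1)$ on $\{b_2\le n^{-1/2}\}$, a set with prior mass of order $1/n$. Hence $F_n\le\log n+O_P(1)$, and the free energy formula fails.

**Example 2 (one landscape, two local free energies).** Take $K=2$ and $(d_1,d_2)=(1,4)$. Then $\lambda=1/2$, $\lambda(U)=2$ and $a(U)=1/2$. Compare horizon 2, with cost 3 per mistake, to horizon 3, with cost 2 per mistake. In both problems
$$
G=6p(1-p).
$$

At horizon 2, $nG_n=s_nG$ for a random scalar $s_n$. Theorem 2 applied to $W$, together with (1), forces $s_n=n^{1+o(1)}$. Thus $F_n(U)\sim2\log n$, and the learner visits $U$ only finitely often.

At horizon 3, the mistakes of probability $p^2(1-p)$ are private to $U$, and those of probability $p(1-p)^2$ are rare in $U$. So $U$ is hidden, $F_n(U)\sim\log n$, and the learner visits $U$ in $n^{1/2+o(1)}$ episodes.

**Example 3 (one landscape, two staircases).** Take $K=3$, $H=2$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,2,4)$. Mistakes cost 1, and the trajectory $(j,j)$ costs $\varepsilon\Delta_j$, where $(\Delta_1,\Delta_2,\Delta_3)=(1,2,0)$. Near $P_i$ we have $p_j^2=O(G^2)$ for $j\ne i$, so Corollary 4(2) applies.

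For comparison, put $Q=\sum_j\Delta_jp_j^2$. Consider a one-step problem whose three actions cost $1$, $3\varepsilon$ and $0$, and are taken with probabilities $G$, $Q/3$ and $1-G-Q/3$. Both problems have regret $G+\varepsilon Q$ for every $\varepsilon$. In the second problem $\mathcal C_1=\mathcal C_2$, and $Q=O(G^2)$ near $P_3$, so Corollary 4(1) applies.

| Time | Corridor problem | One-step problem |
|---|---|---|
| $0<t<1$ | phase 1, regret $\varepsilon$ | phase 1, regret $\varepsilon$ |
| $1<t<3$ | phases 1 and 2 in ratio $2:1$, mean regret $4\varepsilon/3$ | phase 1, regret $\varepsilon$ |
| $3<t<4$ | phases 1 and 2 in ratio $2:1$, mean regret $4\varepsilon/3$ | optimal phase |
| $t>4$ | optimal phase | optimal phase |

## 7 Discussion

### 7.1 Relevance to Alignment

Elliott et al. argue that a simple misaligned policy can screen the intended one for a time. In our model the number of such policies also matters. Suppose $k$ simple proxies have comparable regret and complexity, and have disjoint costly trajectories. They delay the intended policy about $k$ times as long as one of them would. By Example 3, no measurement of the regret function alone can detect this effect.

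### 7.2 Related Work

The free energy formula and its reading as a sequence of phase transitions are due to Watanabe (2009). Chen et al. (2023) compared such transitions with those of gradient training. The posterior studied here, the nonnegative cost and the prediction (3) come from Elliott et al. (2026). Wang and Yang (2026) derive finite-sample bounds for Gibbs posteriors from singular learning theory.

The closest work on singular models with endogenous data is by Jin (2026). He studies ordinary Bayesian updating with finitely many actions and outcome distributions of common support. He shows that a long-run action must be a best reply to a belief on parameters of least learning coefficient. That setting has no importance weights, and its likelihood ratios per observation are bounded.

Our learner is a relative of Exp4 (Auer et al., 2002), which divides by the probability of an action under the whole mixture. Comparing two independent posterior draws, as in Lemmas A.2 and A.3, is a familiar device in the analysis of Thompson sampling (Russo and Van Roy, 2016; Zhang, 2022). Chatterjee and Diaconis (2018) study how typical importance sampling estimates differ from their means. Self-similar Markov processes go back to Lamperti (1972), and (4) is a Skorokhod problem in the sense of Harrison and Reiman (1981). The filling of phases to a common level in Corollary 4(2) resembles metadynamics (Laio and Parrinello, 2002).

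### 7.3 Open Questions

Our results concern exact posterior sampling. We do not prove that gradient training follows the same laws, although Example 3 offers a way to test this.

Without separation, a single rare trajectory can change the free energy of a phase by order $L$. We expect random transition times in that case, and have proved only Theorem 3(1). We also leave open uniqueness in (4) for general $M$, costs of both signs, and infinite trajectory spaces. Our constants depend on $|B|$, which can be exponential in the horizon.

## 8 Conclusion

The free energy formula survives when the posterior collects its own data, because regions of high regret correct themselves when sampled. Local free energies and stages of development depend on more than the regret function. For separated phases with small regret gaps, the additional quantity entering the limit equations is the matrix $M$, which records how much of each phase's regret the others reveal.

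## Appendix A: Theoretical Foundations

Let $\mathcal F_n$ be the history of the first $n$ episodes, and put $|S_n|=\max_\tau S_n(\tau)$. Since $\mu_{n-1}\ll\varphi$, every $q_{w_n}(\tau)$ is almost surely positive. So each increment of $S_n(\tau)$ has mean one given $\mathcal F_{n-1}$ and $w_n$, and
$$
\mathbb E|S_n|\le|\mathcal T|\,n .
$$
Since $g\ge0$, the measures $Z_n(\cdot)$ decrease with $n$. The letter $C$ denotes a constant that may change from line to line.

### A.1 Three Inequalities

**Lemma A.1.** For measurable $U$ and $y>0$, we have $Z_n(U)\ge V_U(y)\,e^{-y|S_n|}$.

*Proof.* By (2), $nG_n\le|S_n|G$. Integrate over $U\cap\{G\le y\}$. ∎

Let $\psi(u)=\log(1+u)/u$, which decreases to zero, and let $c=\big(2|B|^2\max(1,\max g)\big)^{-1}$.

**Lemma A.2 (self-correction).** For $y>0$ and $k<n$,
$$
\mathbb E\big[Z_n(G>y)\mid\mathcal F_k\big]\le Z_k\,\psi\big(cy(n-k)\big).
$$

*Proof.* Put $A=\{G>y\}$. We may assume $\varphi(A)>0$. Fix $i$ and let $\rho=\mu_i(\cdot\mid A)$. Then
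$$
1-\frac{\mathbb E[Z_{i+1}(A)\mid\mathcal F_i]}{Z_i(A)}
=\iint\sum_{\tau\in B}q_{w'}(\tau)\Big(1-e^{-g(\tau)q_w(\tau)/q_{w'}(\tau)}\Big)\rho(dw)\,\mu_i(dw').
$$
Restrict to $w'\in A$ and use $1-e^{-u}\ge\frac12\min(1,u)$. The right side is at least
$$
\frac{\mu_i(A)}2\sum_{\tau\in B}\iint\min\big(q_{w'}(\tau),\,g(\tau)q_w(\tau)\big)\,\rho(dw)\,\rho(dw').
$$
The sets $A_\tau=\{w:g(\tau)q_w(\tau)>y/|B|\}$ cover $A$, so $\sum_\tau\rho(A_\tau)^2\ge1/|B|$. On $A_\tau\times A_\tau$ the minimum is at least $y/(|B|\max(1,\max g))$. Therefore
$$
\mathbb E[Z_{i+1}(A)\mid\mathcal F_i]\le Z_i(A)\,e^{-cy\mu_i(A)} .
$$
Iterating gives
$$
\mathbb E\Big[Z_n(A)\exp\Big(cy\sum_{i=k}^{n-1}\mu_i(A)\Big)\Bigm|\mathcal F_k\Big]\le Z_k .
$$

Put $R=Z_n(A)/Z_k$ and $u=cy(n-k)$. By monotonicity, $\mu_i(A)\ge R$ for $k\le i<n$, so $\mathbb E[Re^{uR}\mid\mathcal F_k]\le1$. The function $r\mapsto re^{ur}$ is convex and increasing on $[0,\infty)$. At $r=\psi(u)$ it equals $(1+u)\log(1+u)/u\ge1$. Jensen's inequality now gives $\mathbb E[R\mid\mathcal F_k]\le\psi(u)$. ∎

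**Lemma A.3 (regret).** Let $C_g=\sum_{\tau\in B}g(\tau)\big/\log\frac2{1+e^{-g(\tau)}}$. Then
$$
\mathbb EF_n\le\mathbb E\sum_{i\le n}G(w_i)\le C_g\big(\mathbb EF_n+\log(n+1)\big).
$$
The second inequality also holds if the learner and $F_n$ are defined using a larger cost $g'\ge g$.

*Proof.* By Jensen's inequality,
$$
F_{i+1}-F_i\le\int g(\tau_{i+1})\frac{q_w(\tau_{i+1})}{q_{w_{i+1}}(\tau_{i+1})}\,\mu_i(dw).
$$
Given $\mathcal F_i$, the right side has mean $\int G\,d\mu_i=\mathbb E[G(w_{i+1})\mid\mathcal F_i]$. Summing proves the first inequality.

For the second, fix $\tau\in B$. Let $N_i$ count its occurrences in the first $i$ episodes, and put
$$
Y_i=\int q_w(\tau)\,Z_i(dw),\qquad b=\frac2{1+e^{-g(\tau)}}\in(1,2).
$$
Given $\mathcal F_i$, the event $\tau_{i+1}=\tau$ has probability $Y_i/Z_i$. Conditionally on this event, $w_{i+1}$ has law $\rho(dw)\propto q_w(\tau)\mu_i(dw)$, and
$$
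\frac{Y_{i+1}}{Y_i}\le\int e^{-g(\tau)q_w(\tau)/q_{w_{i+1}}(\tau)}\,\rho(dw).
$$
Independent draws $w,w'$ from $\rho$ satisfy $q_w(\tau)\ge q_{w'}(\tau)$ with probability at least $1/2$. So this ratio has conditional mean at most $1/b$. When $\tau_{i+1}\neq\tau$ we have $Y_{i+1}\le Y_i$. Hence $b^{N_i}Y_i$ is a supermartingale, with mean at most one.

Since $Z_i$ decreases,
$$
Z_nb^{N_n}\le1+\sum_{i<n}Z_i\big(b^{N_{i+1}}-b^{N_i}\big).
$$
Each summand has mean $(b-1)\mathbb E[b^{N_i}Y_i]\le1$. Taking logarithms and applying Jensen's inequality gives
$$
\mathbb EN_n\,\log b\le\mathbb EF_n+\log(n+1).
$$
Multiply by $g(\tau)/\log b$ and sum over $\tau\in B$. ∎

### A.2 The Order of the Free Energy

The lemmas above do not use analyticity. The next result needs only a doubling condition, which (1) supplies under Assumption 1.

**Proposition A.4.** Suppose $0<V(2y)\le DV(y)$ for all $y>0$. Then for $n\ge2$ and $y>0$,
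$$
\mathbb EZ_n\le C\,V(1/n),
\qquad
\mathbb EZ_n(G>y)\le C\,V(1/n)\,\psi(cyn/2).
\tag{5}
$$
Moreover $\sup_n\mathbb E\,|F_n+\log V(1/n)|<\infty$.

*Proof.* Choose $J$ with $D^2\psi(c2^{J-1})\le1/2$. Let $k=\lfloor n/2\rfloor$, so that $V(1/k)\le D^2V(1/n)$. By Lemma A.2,
$$
\mathbb EZ_n\le V(2^J/n)+\psi(c2^{J-1})\,\mathbb EZ_k .
$$
The ratios $u_n=\mathbb EZ_n/V(1/n)$ therefore satisfy $u_n\le D^J+u_k/2$, and are bounded. This is the first estimate. The second follows from another application of Lemma A.2.

Finally, $\log u\le u$ and Lemma A.1 give
$$
-\frac{Z_n}{V(1/n)}\le F_n+\log V(1/n)\le\frac{|S_n|}n ,
$$
and both outer terms are bounded in $L^1$. ∎

We record one consequence. The variables
$$
R_n=e^{|S_n|/n}\sum_{j\ge0}2^{j/2}\,\frac{Z_n(G>2^j/n)}{V(1/n)}
$$
are tight, because the sum has bounded mean by (5). By Lemma A.1,
$$
\mu_n(G>2^j/n)\le R_n2^{-j/2}\qquad\text{for all } j\ge0.
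\tag{6}
$$

### A.3 The Scaling Limit

Put $x(w)=(q_w(\tau))_{\tau\in B}$ and $\langle s,x\rangle=\sum_{\tau\in B}g(\tau)s_\tau x_\tau$. Then $G=\langle\mathbf 1,x(w)\rangle$ and $nG_n=\langle S_n,x(w)\rangle$. Let $\nu_n$ be the image of the measure $\varphi/V(1/n)$ under $w\mapsto nx(w)$.

For $s\in(0,\infty)^B$, the analytic function $\langle s,x(w)\rangle$ lies between two positive multiples of $G$. It therefore has the same $\lambda$ and $m$, and (1) gives
$$
\int e^{-\langle s,x\rangle}\nu_n(dx)\to z(s)\in(0,\infty),\qquad z(rs)=r^{-\lambda}z(s).
$$
By the continuity theorem for Laplace transforms, $\nu_n$ converges vaguely on $[0,\infty)^B$ to a measure $\nu$ with transform $z$. This measure satisfies $\nu(rA)=r^\lambda\nu(A)$, and in particular $\nu(\{0\})=0$.

Let $B_0=\{\tau:\nu(x_\tau>0)>0\}$ and $\mathcal X=(0,\infty)^{B_0}$. Both $z(s)$ and the probability measure
$$
\nu^s(dx)=e^{-\langle s,x\rangle}\nu(dx)/z(s)
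$$
depend only on the $B_0$-coordinates of $s$, so they are defined for $s\in\mathcal X$. Homogeneity has two consequences. Dilation by $r$ carries $\nu^s$ to $\nu^{s/r}$. Under $\nu^s$, the variable $\langle s,x\rangle$ has Laplace transform $(1+u)^{-\lambda}$, so it has the Gamma$(\lambda,1)$ law.

Define a jump generator on $\mathcal X$ by
$$
\mathcal Lf(s)=\int\sum_{\tau\in B_0}x_\tau\big[f(s+e_\tau/x_\tau)-f(s)\big]\,\nu^s(dx),
\tag{7}
$$
where terms with $x_\tau=0$ are zero. Its total jump rate is at most $\lambda/\min_{\tau\in B_0}g(\tau)s_\tau$. Since coordinates only increase, it defines a nonexplosive Markov process.

**Proposition A.5.** The processes $X_n(t)=(S_{\lfloor nt\rfloor}(\tau)/n)_{\tau\in B_0}$ converge in distribution in Skorokhod space to a process $X$ with $X(0)=0$. For $t>0$, this process lies in $\mathcal X$ and is Markov with generator $\mathcal L$. For every $r>0$, the process $X(r\,\cdot)/r$ has the same law as $X$.

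*Proof.* **Step 1: $X_n(1)$ is asymptotically tight in $\mathcal X$.** Upper bounds follow from Markov's inequality. For a lower bound, fix $\tau\in B_0$. Choose $a,b>0$ such that the relatively open set
$$
O=\{x:x_\tau>a,\ \langle\mathbf 1,x\rangle<b\}
$$
has positive $\nu$-measure. Put $A_i=\{w:ix(w)\in O\}$. Then
$$
\mu_i(A_i)\ge\nu_i(O)\,e^{-b|S_i|/i}\,V(1/i)/Z_i .
$$
We have $\liminf_i\nu_i(O)>0$. So by (5), for each $\eta>0$ there is $c'>0$ with $\mathbb P(\mu_i(A_i)<c')\le\eta$ for all large $i$.

The event $E_i=\{w_{i+1}\in A_i,\ \tau_{i+1}=\tau\}$ has conditional probability $p_i\ge a\mu_i(A_i)/i$. When it occurs, $S(\tau)$ increases by at least $g(\tau)i/b$.

Fix $\delta\in(0,1)$ and consider the indices $\delta n\le i<n$. By Markov's inequality, with probability at least $1-2\eta$, the indices with $\mu_i(A_i)<c'$ carry at most half of $\sum1/i$. In that case $\sum p_i\ge\frac{ac'}3\log\frac1\delta$ for large $n$. Also $\prod_ie^{p_i}\mathbf 1_{E_i^c}$ has mean at most one. Hence
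$$
\limsup_n\,\mathbb P\big(S_n(\tau)<g(\tau)\delta n/b\big)\le2\eta+\delta^{ac'/3}.
$$
Choose first $\eta$ and then $\delta$ small.

**Step 2: approximation of the posterior.** Let $s_n=S_n/n$. For bounded continuous $u$, we claim that in probability
$$
\frac{Z_n}{V(1/n)}-z(s_n)\to0,
\qquad
\int u(s_n,nx(w))\,\mu_n(dw)-\int u(s_n,x)\,\nu^{s_n}(dx)\to0 .
\tag{8}
$$
By Step 1, these expressions are defined with probability tending to one.

The image of $Z_n(dw)/V(1/n)$ under $w\mapsto nx(w)$ is $e^{-\langle s_n,x\rangle}\nu_n(dx)$. For a continuous cutoff $\chi$ of compact support, vague convergence and equicontinuity give
$$
\int\chi(x)\,u(s,x)\,e^{-\langle s,x\rangle}\,(\nu_n-\nu)(dx)\to0
$$
uniformly for bounded $s$.

It remains to remove the cutoff. The mass of $\{\langle\mathbf 1,x\rangle>r\}$ under $e^{-\langle s_n,x\rangle}\nu_n$ has mean at most $C\psi(cr/2)$, by (5). Its mass under $e^{-\langle s,x\rangle}\nu$ tends to zero as $r\to\infty$, uniformly on compact subsets of $\mathcal X$. On such subsets $z$ is also bounded below. Together with Step 1, this proves (8).

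**Step 3: identification of limit points.** After any bounded stopping time, each coordinate of $X_n$ grows in time $\delta$ by at most $\delta+1/n$ in expectation. Aldous's criterion gives tightness. Every limit point $X$ is nondecreasing, starts at zero, and has no fixed discontinuities. By Step 1, the laws of $X(t)/t$, over all $t>0$ and all limit points, form a tight family in $\mathcal X$.

Let $f$ be bounded with bounded continuous gradient, and let $u(s,x)$ be the integrand in (7). This function is bounded and continuous, and
$$
n\,\mathbb E\big[f(S_{i+1}/n)-f(S_i/n)\mid\mathcal F_i\big]=\int u(S_i/n,nx(w))\,\mu_i(dw).
$$
Take $i=\lfloor nt\rfloor$ with $t>0$. By (8) at time $i$ and the dilation property, the right side differs from $\mathcal Lf(X_n(t))$ by a bounded quantity tending to zero in probability. Here we set $\mathcal Lf=0$ outside $\mathcal X$.

Since $\mathcal Lf$ is bounded and continuous on $\mathcal X$, the limit $X$ solves the martingale problem for $\mathcal L$ on every interval $[t_0,\infty)$ with $t_0>0$. After time $t_0$ it stays in $\{s\ge X(t_0)\}$, where the jump rates are bounded. There the martingale problem extends to all bounded measurable $f$ by a monotone class argument, and has a unique solution (Ethier and Kurtz, 1986, Sections 4.2 and 4.4). So $X$ is Markov with generator $\mathcal L$.

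**Step 4: uniqueness.** By the dilation property, $Y_j=2^{-j}X(2^j)$, $j\in\mathbb Z$, is a time-homogeneous Markov chain. Its kernel $P$ does not depend on the limit point.

We first show that for each compact $\mathcal K\subset\mathcal X$ there are $\delta>0$ and a probability measure $\xi$ such that $P(s,\cdot)\ge\delta\xi$ for all $s\in\mathcal K$. On $\{x_\tau>0\}$ write $x=r\omega$ with $\omega_\tau=1$. Homogeneity gives $\nu=r^{\lambda-1}dr\,\sigma_\tau(d\omega)$ for a nonzero measure $\sigma_\tau$. So jumps of size $\ell$ in coordinate $\tau$ have intensity
$$
\frac{\ell^{-\lambda-2}}{z(s)}\Big(\int e^{-\langle s,\omega\rangle/\ell}\,\sigma_\tau(d\omega)\Big)\,d\ell .
$$
This density is bounded below for $(s,\ell)$ in compact subsets of $\mathcal X\times(0,\infty)$.

Choose $b$ exceeding every coordinate of every point of $\mathcal K$ by at least one. Consider the paths that jump exactly once in each coordinate during $[1,2]$, in a fixed order, landing each time in $[b,b+1]$. Along these paths the total rate is bounded above and the jump densities are bounded below. Hence the law of $X(2)$, given $X(1)=s\in\mathcal K$, dominates a fixed multiple of Lebesgue measure on $[b,b+1]^{B_0}$. This proves the minorization.

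Now take two limit points, and let $d_j$ be the total variation distance between their laws of $Y_j$. Given $\eta>0$, choose $\mathcal K$ carrying mass at least $1-\eta$ under all these laws. The positive and negative parts of the difference of the two laws each give $\mathcal K$ mass at least $d_j-\eta$. Therefore
$$
d_{j+1}-\eta\le(1-\delta)(d_j-\eta).
$$
Iterating from arbitrarily negative indices gives $d_j\le\eta$, so $d_j=0$. By the Markov property the two limit points have the same law.

Finally, self-similarity follows from $X_n(rt)/r=X_{rn}(t)$, since the argument applies equally to real $n\to\infty$. ∎

**Proof of Theorem 1.**

*Part 1.* The $L^1$ bound follows from Proposition A.4 and (1). By (8) and Proposition A.5, $F_n+\log V(1/n)$ converges in distribution to $-\log z(X(1))$.

*Part 2.* By (6) and Lemma A.1,
$$
\mu_n(U)\le R_n2^{-j/2}+e^{|S_n|/n}\,\frac{V_U(2^j/n)}{V(1/n)} .
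$$
Let $n\to\infty$ and then $j\to\infty$.

*Part 3.* By (8), the posterior law of $nG_n$ converges weakly, in probability, to Gamma$(\lambda,1)$. It remains to control the tail.

Let $A_j=\{2^j<nG\le2^{j+1}\}$ and $p_j=\mu_n(A_j)$. The mean of $e^{nG_n}$ under $\mu_n(\cdot\mid A_j)$ is $\varphi(A_j)/(p_jZ_n)$. Jensen's inequality and Lemma A.1 give
$$
\int_{A_j}nG_n\,d\mu_n\le p_j\Big((j+1)\log D+\frac{|S_n|}n+\log\frac1{p_j}\Big).
$$
By (6) and the inequality $p\log(1/p)\le\sqrt p$, the sum over $j\ge J$ tends to zero in probability as $J\to\infty$, uniformly in $n$. On the remaining set, $nG_n\le2^J|S_n|/n$, which is tight. So the posterior mean converges to $\lambda$.

*Part 4.* By (8), $nG(w_{n+1})$ converges in distribution to $\langle\mathbf 1,x\rangle$, where $x\sim\nu^{X(1)}$. The bounds on cumulative regret follow from Lemma A.3 and part 1. ∎

### A.4 Local Free Energies

**Proof of Theorem 2.** Integrating (5) over $0<y<\max g$ gives
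$$
\mathbb E\int G\,dZ_n\le C\,V(1/n)\,\frac{(\log n)^2}n .
$$
The quantities $|S_n|$, $Z_n$ and $\int G\,dZ_n$ are monotone in $n$. Markov's inequality and the Borel–Cantelli lemma along powers of two therefore give, almost surely,
$$
|S_n|\le n^{1+o(1)},\qquad Z_n\le n^{-\lambda+o(1)},\qquad\int G\,dZ_n\le n^{-1-\lambda+o(1)} .
\tag{9}
$$

Apply Lemma A.1 with $y=n^{-1-\eta}$ and let $\eta\to0$. This gives $Z_n(U)\ge n^{-\lambda(U)-o(1)}$, which is the upper bound on $F_n(U)$. Taking $U=W$, we also obtain
$$
Z_n=n^{-\lambda+o(1)},\qquad\bar G_n:=\int G\,d\mu_n\le n^{-1+o(1)} .
$$

For the lower bound on $F_n(U)$, write $a=a(U)$ and use
$$
Z_n(U)\le V_U(y)+\frac1y\int G\,dZ_n .
$$
If $\lambda(U)<\infty$, take $y=n^{-a}$. Both terms are then at most $n^{-\tilde\lambda(U)+o(1)}$. If $\lambda(U)=\infty$, take $y=n^{-\eta}$ and let $\eta\to0$.

Now suppose $U$ is hidden. Put $A_i=U\cup\{G>i^{-a}\}$. The bounds just proved give $\mu_i(A_i)\le i^{a-1+o(1)}$. We use the standard fact that a series of nonnegative adapted variables converges almost surely on the event that the series of their conditional means converges.

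Let $\tau$ be private to $U$, and split the increments of $S(\tau)$ into two groups.

- The increments from episodes with $w_{i+1}\in A_i$ have conditional mean $\mu_i(A_i)$. After division by $i^{a+\eta}$ they are summable, for every $\eta>0$. So they contribute at most $n^{a+o(1)}$ to $S_n(\tau)$.
- The event $\{w_{i+1}\notin A_i,\ \tau_{i+1}=\tau\}$ has conditional probability at most $Ci^{-a\kappa}\bar G_i$. This is summable, so these episodes contribute a finite amount.

Thus $S_n(\tau)\le n^{a+o(1)}$ for every private mistake.

On $U\cap\{G\le n^{-a-\eta}\}$, a private mistake contributes at most $n^{-\eta+o(1)}$ to $nG_n$. By (9), a rare mistake contributes at most $n^{-\eta/a+o(1)}$. Hence eventually
$$
Z_n(U)\ge\tfrac12V_U(n^{-a-\eta}).
$$
Letting $\eta\to0$ gives $F_n(U)/\log n\to a\lambda(U)$, and so $\mu_n(U)=n^{a-1+o(1)}$. By Lévy's extension of the Borel–Cantelli lemma, the number of visits to $U$ is asymptotic to $\sum_{i<n}\mu_i(U)=n^{a+o(1)}$. ∎

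### A.5 Stagewise Development

**Proof of Theorem 3.** The learner now uses the cost $g+\varepsilon h$. Its unnormalized posterior density with respect to $\varphi$ is
$$
\exp\Big(-\sum_\tau S_n(\tau)g(\tau)q_w(\tau)-\varepsilon\sum_\tau S_n(\tau)h(\tau)q_w(\tau)\Big).
\tag{10}
$$
Fix $t_0>0$ and put $N=\lceil t_0L/\varepsilon\rceil$. All error terms below are uniform over $n\le N$. As before, $|S_N|=O_P(N)$.

**Step 1: most episodes lie near a phase.** Restricting (10) to $\{G\le1/N\}$ gives
$$
F_N\le-\log V(1/N)+|S_N|\,(1/N+\varepsilon\max h),
$$
so $\mathbb EF_N=O(L)$. By Lemma A.3, $\mathbb E\sum_{i\le N}G(w_i)=O(L)$. Hence
$$
\mathbb E\,\#\{i\le N:G(w_i)>\varepsilon L\}=O(1/\varepsilon)=o(N).
\tag{11}
$$
For small $\varepsilon$, the set $\{G\le\varepsilon L\}$ is the union of the sets $U_j^\varepsilon=U_j\cap\{G\le\varepsilon L\}$. This proves $\sum_j\theta_j(t)=t$.

We also have $\varphi(U_j^\varepsilon)=\varepsilon^{\lambda_j+o(1)}$. By compactness, $hq_w\to h_j$ uniformly on $U_j^\varepsilon$.

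**Step 2: the evidence of each phase.** Put
$$
\hat f_j(n)=\lambda_j+\frac\varepsilon L\sum_\tau S_n(\tau)h_j(\tau).
$$
On $U_j^\varepsilon$, the second term in the exponent of (10) equals $-L(\hat f_j(n)-\lambda_j+o_P(1))$. The first term is nonpositive, and is $O_P(1)$ on $U_j\cap\{G\le1/N\}$. This smaller set also has prior mass $\varepsilon^{\lambda_j+o(1)}$. Therefore
$$
Z_n(U_j^\varepsilon)=\varepsilon^{\hat f_j(n)+o_P(1)} .
\tag{12}
$$

Fix $\eta>0$. With probability tending to one, $\mu_n(U_j^\varepsilon)\le\varepsilon^{\eta/2}$ whenever $\hat f_j(n)\ge\min_k\hat f_k(n)+\eta$. The expected number of draws from $U_j^\varepsilon$ made while its mass is this small is at most $N\varepsilon^{\eta/2}$. Together with (11), this gives
$$
\#\Big\{n<N:\ w_{n+1}\in U_j,\ \ \hat f_j(n)\ge\min_k\hat f_k(n)+\eta\Big\}=o_P(N).
\tag{13}
$$

**Step 3: the regret of a typical episode.** Fix $\tau\in B$ and $\delta,\eta>0$, and put $A=\{w:g(\tau)q_w(\tau)>\eta\varepsilon\}$.

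A draw from $A$ increases $S(\tau)$ by one on average, and by at most $g(\tau)/(\eta\varepsilon)=o(N)$. By optional stopping, the expected number of draws from $A$ until $S(\tau)$ reaches $\delta N$ is at most $\delta N+o(N)$.

After that time, the first term in the exponent of (10) is at most $-\delta\eta t_0L$ on $A$. The argument for (12) then gives $\mu_n(A\cap U_j^\varepsilon)\le\varepsilon^{\delta\eta t_0+o_P(1)}$. By (11), only $o_P(N)$ further draws come from $A$.

Since $\delta$ is arbitrary, there are $o_P(N)$ draws from $A$ in all. So all but $o_P(N)$ episodes have $G(w_i)\le|B|\eta\varepsilon$. As $\eta$ is arbitrary and $hq_w\to h_j$ on $U_j^\varepsilon$, this proves the assertion about regret in part 1.

**Step 4: the weights.** Let $\tau\in\bigcup_j\mathcal C_j$, and divide the episodes into three groups.

- Episodes with $G>\varepsilon L$ contribute $o_P(N)$ to $S_n(\tau)$, by (11).
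- Episodes in $U_i^\varepsilon$ with $\tau\in\mathcal C_i$ give bounded increments of conditional mean one. By Doob's inequality, their contribution equals their number up to $O_P(\sqrt N)$.
- Episodes in $U_i^\varepsilon$ with $\tau\notin\mathcal C_i$ contribute a nonnegative amount. Under separation, the probability that any of them produces $\tau$ is at most $CN(\varepsilon L)^{1+\kappa}\to0$.

Write $t=\varepsilon n/L$. Without separation, we obtain
$$
\hat f_j(n)\ge\lambda_j+\Delta_j\theta_j^\varepsilon(t)-o_P(1),\qquad\hat f_K(n)=\lambda_K .
$$
By (13), $\theta_j$ cannot grow once $\lambda_j+\Delta_j\theta_j$ exceeds $\lambda_K$. This completes part 1.

With separation, we obtain
$$
\hat f_j(n)=\lambda_j+\sum_iM_{ji}\theta_i^\varepsilon(t)+o_P(1).
\tag{14}
$$
The functional $\theta\mapsto\int_0^{t_0}(f_j-f)\,d\theta_j$ is continuous under uniform convergence of nondecreasing 1-Lipschitz paths. By (13) and (14), its value at $\theta^\varepsilon$ tends to zero in probability. This proves (4).

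**Step 5: the free energy.** Equation (12) gives $F_n/L\le\min_j\hat f_j(n)+o_P(1)$.

For the reverse bound, fix $0<\delta<t\le t_0$. By (11), with probability tending to one, some $n$ with $\varepsilon n/L\in[t-\delta,t]$ has $\mu_n(G\le\varepsilon L)\ge1/2$. For this $n$,
$$
Z_{\lfloor tL/\varepsilon\rfloor}\le Z_n\le2\sum_jZ_n(U_j^\varepsilon).
$$
Apply (12) and (14), and let $\delta\to0$. ∎

**Proof of Corollary 4.** It suffices to determine all nondecreasing Lipschitz solutions of (4) with $\theta(0)=0$ and $\sum_j\theta_j(t)=t$. In both cases $f_K\equiv\lambda_K$.

*Shared trajectories.* Put $u(t)=t-\theta_K(t)$, so that $f_j=\lambda_j+\Delta_ju$ for $j<K$. Let $t^*$ be the maximum in the statement.

If $u<t^*$, some $f_j$ is below $\lambda_K$, so $\theta_K$ does not grow. If $u>t^*$, every $f_j$ with $j<K$ exceeds $\lambda_K$, so $u$ does not grow. Hence $u(t)=\min(t,t^*)$. The lines $\lambda_j+\Delta_jt$ are distinct, so their minimizer is unique except at finitely many times. Condition (4) then determines $\theta$.

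*Disjoint trajectories.* Here $f_j=\lambda_j+\Delta_j\theta_j$, and $f$ is continuous and nondecreasing.

Suppose $j<K$ and $\theta_j(t)>0$. Let $t'\le t$ be the first time at which $\theta_j$ reaches the value $\theta_j(t)$. This time lies in the support of $d\theta_j$, so
$$
f_j(t)=f_j(t')=f(t')\le f(t).
$$
Since always $f_j\ge f$, it follows that for all $t$,
$$
\theta_j(t)=\frac{(f(t)-\lambda_j)_+}{\Delta_j}\qquad(j<K).
$$
While $f<\lambda_K$ we have $\theta_K=0$, so $t=\sum_{j<K}(f(t)-\lambda_j)_+/\Delta_j$. This determines $f$, and gives the entry times $t_k$ and the stated proportions. From time $t_K$ onward $f=\lambda_K$, and only $\theta_K$ grows. ∎
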